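# Change Points That the Spectrum Does Not See: Minimax Limits for High Dimensional Gaussian Linear Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A break in the filter of a linear process can alter the law of the data while leaving the spectral density unchanged at every frequency. Spectral change point theory excludes such breaks by assumption. We determine what can be recovered without that assumption, for Gaussian processes whose filters and inverse filters decay geometrically. Let $p$ be the dimension, $N$ the sample size, $\Delta\le N/3$ the minimal spacing and $L=\log(Np)$. The size of a break is the squared Frobenius change in the spectrum plus that in the lagged filter coefficients. If $\Delta\ge pL^4$, the critical size for counting the breaks is of order $\min\{p,\sqrt{p\log N}\}$. If $\Delta\le p/L^4$, it lies between $pe^{-CD}$ and $Cpe^{-cD}$, where $D=\log p/\log(p/\Delta)$. For polynomially large $N$, it therefore jumps from $p^{1/2+o(1)}$ to $p^{1-o(1)}$ as the spacing crosses the dimension. Both lower bounds come from breaks with no spectral change. A polynomial-time procedure attains the upper bounds. It locates every break to within $O(L)$, and locates those with no spectral change exactly.

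## 1 Introduction

Multivariate time series with structural breaks are often modelled as linear processes whose filter switches at unknown times (Preuss et al., 2015; Cho et al., 2024). The breaks are then found by comparing second-order summaries of neighbouring stretches of data. Zhang and Chan (2023) do this in high dimension, using sparse projections of a CUSUM tensor of local spectra. Their consistency theorem requires each break to produce a co-spectral increment with a large, well separated leading eigenvalue and a sparse leading eigenvector.

We ask how far this signal condition can be relaxed. It might seem that some change in the spectrum is indispensable, but it is not. The spectrum determines an invertible filter only up to a rotation of the innovations. Such a rotation preserves the law of each segment and changes only the covariances between observations on opposite sides of the break. We call a break that preserves the spectrum *isospectral*. Examples are a polarity reversal of autocorrelated, mutually independent channels, and the junction between two independent recordings of one system. A related phenomenon in neuroscience is the phase resetting of ongoing EEG activity (Makeig et al., 2002). When all breaks are isospectral, the population CUSUM tensor is identically zero.

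Only a few time points carry the evidence for an isospectral break, but that evidence can grow with the dimension. We quantify this for Gaussian processes with invertible, geometrically decaying filters. If the segments are longer than the dimension by a polylogarithmic factor and $p\ge\log N$, all breaks of size at least $C\sqrt{p\log N}$ can be recovered, and this order is optimal. Neither sparsity nor an eigengap is needed. If the segments are shorter than the dimension by the same factor, some breaks of size $p^{1-o(1)}$ cannot be detected even at a known location. No break has size above $Cp$.

Existing minimax theory concerns parameters that differ between segments. These include means (Liu et al., 2021), covariances (Wang et al., 2021; Moen, 2024) and univariate spectra (Casini and Perron, 2021). The guarantees for vector autoregressions in Wang et al. (2019) and Cho et al. (2024) also require such a difference. We know of no earlier high dimensional detection boundary that covers isospectral breaks.

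Several of our tools come from elsewhere. Monitoring prediction errors is classical when the system is known (Mehra and Peschon, 1971; Willsky and Jones, 1976). Our first lower bound is a standard mixture argument (Ingster and Suslina, 2003). The closest work for short segments is Kong and Valiant (2018), who estimate a residual variance from fewer independent observations than dimensions. We borrow their polynomial approximation of an inverse covariance matrix, and the idea of pairing it with a moment-matching lower bound. The form of our exponent $D$ mirrors their rate. Comparing mixtures through Hermite expansions is also standard (Kunisky et al., 2019).

The main new ingredient is the construction for short segments. Its two hypotheses must have the same spectrum at all times, and so differ only at a single junction. We arrange for the break to add one edge to a path-shaped covariance graph, closing a long cycle. We then show that this edge can be randomly twisted without noticeably changing the law of the Gram matrix of the data, and that the twisted edge is undetectable. The comparison is explicit in the length of the cycle, which places the transition within polylogarithmic factors of $\Delta=p$.

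Section 2 states the problem, Section 3 gives the procedure, and Section 4 presents the bounds. Section 5 discusses their scope. All proofs are in the Supplementary Material.

### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\oplus$ for the block diagonal sum and $\mathrm{TV}$ for total variation distance. The rising factorial is $(a)_j=a(a+1)\cdots(a+j-1)$. Throughout,
$$L=\log(Np),\qquad D=\frac{\log p}{\log(p/\Delta)}\quad\text{when }p>\Delta .$$
The constants $c,C,c_1,C_1,N_0$ depend only on $(c_0,r)$ in Assumption 1, and $c,C$ may change from line to line. We always take $p\ge2$ and $N\ge N_0$.

## 2 Main problem

Let $Y_n$, $n\in\mathbb Z$, be independent standard Gaussian vectors of some dimension $p'\ge p$. We observe $X_1,\dots,X_N\in\mathbb R^p$, where
$$X_n=\sum_{m\ge0}A_q(m)Y_{n-m},\qquad \tau_{q-1}<n\le\tau_q, \tag{2.1}$$
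with $0=\tau_0<\tau_1<\dots<\tau_{Q+1}=N$ and $Q\ge0$. This is the Gaussian case of the model of Zhang and Chan (2023).

**Assumption 1.** Fix $c_0>1$ and $0<r<1$. For each $q$ we have $A_q(m)=H_q(m)U_q$, where $U_q\in\mathbb R^{p\times p'}$ and $U_qU_q^\top=I$. The $p\times p$ series $\sum_mH_q(m)z^m$ has an inverse $\sum_mB_q(m)z^m$, and
$$\|H_q(m)\|\vee\|B_q(m)\|\le c_0r^m\qquad(m\ge0).$$

This covers VARMA models that are uniformly stable, invertible and well conditioned. The spectral density of segment $q$ is $f_q(\omega)=h_q(\omega)h_q(\omega)^*$, with $h_q(\omega)=\sum_mH_q(m)e^{-\mathrm im\omega}$. Its eigenvalues lie in $[\Lambda^{-1},\Lambda]$, where $\Lambda=c_0^2/(1-r)^2$.

**Assumption 2.** Every segment has length at least $\Delta$, a positive integer.

The *size* of the $q$-th break is
$$S_q=\frac1{2\pi}\int_{-\pi}^{\pi}\|f_{q+1}(\omega)-f_q(\omega)\|_F^2\,d\omega+\sum_{m\ge1}\|A_{q+1}(m)-A_q(m)\|_F^2 . \tag{2.2}$$
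This measure misses no real break. If $S_q=0$, the covariances within and across the two segments are all those of one stationary process. Assumption 1 gives $S_q\le Cp$.

Let $\mathcal P(S)$ be the set of models (2.1) that satisfy both assumptions and have $S_q\ge S$ for every $q\le Q$. The *critical size* is
$$S^*=\inf\Big\{S>0:\ \inf_{\hat Q}\sup_{\mathcal P(S)}\mathbb P(\hat Q\ne Q)\le\tfrac14\Big\}.$$
For $S>Cp$ the class contains only models without breaks, so $S^*\le Cp$.

As an illustration, let $X_n=Y_n+\theta Y_{n-1}$ with $0<\theta\le r$, and reverse the signs of $k$ series after time $\tau$. The spectrum does not change. In each reversed series, however, the covariance between times $\tau$ and $\tau+1$ becomes $-\theta$, and the size is $4\theta^2k$.

Independent segments correspond to $U_qU_{q+1}^\top=0$. In that case $S_q\ge\sum_{m\ge1}\|H_q(m)\|_F^2$, however close the two spectra are.

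## 3 Methodology

We learn the dynamics from one block of data and measure how badly they predict single observations in another. Section 3.1 defines the population score, Section 3.2 estimates it, and Section 3.3 converts the scores into change points.

### 3.1 Prediction scores

Put $\ell=\lceil20L/(1-r)\rceil$, so that $r^\ell\le(Np)^{-20}$. Define the *window*
$$V_n=(X_n^\top,\dots,X_{n-\ell}^\top)^\top\in\mathbb R^P,\qquad P=p(\ell+1).$$
A superscript $\flat$ deletes the first $p$ coordinates of a vector, or the first $p$ rows and columns of a matrix. Let $\Gamma_q$ be the covariance of a window inside segment $q$. Its eigenvalues lie in $[\Lambda^{-1},\Lambda]$. Set
$$\Pi_q=\Gamma_q^{-1}-0\oplus(\Gamma_q^\flat)^{-1},\qquad \mu_q(n)=\mathbb E\,V_n^\top\Pi_qV_n-p .$$
Then $V_n^\top\Pi_qV_n$ is the squared standardized error in predicting $X_n$ with the dynamics of segment $q$. With $\Sigma_q=H_q(0)H_q(0)^\top$, define
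$$e(q,q')=\frac1{2\pi}\int_{-\pi}^\pi\operatorname{tr}(f_q^{-1}f_{q'})\,d\omega-p,$$
$$e_q^*=\operatorname{tr}(\Sigma_q^{-1}\Sigma_{q+1})-p+\sum_{m\ge1}\|B_q(0)\{A_{q+1}(m)-A_q(m)\}\|_F^2 .$$

**Lemma 1.** Suppose Assumptions 1 and 2 hold with $\Delta>\ell$.

(a) If $V_n$ lies inside segment $q'$, then $|\mu_q(n)-e(q,q')|\le1$. Also $|\mu_q(\tau_q+1)-e_q^*|\le1$.

(b) $e(q,q+1)+e_q^*+2e(q+1,q)\ge S_q/\Lambda^2$.

A large break must therefore inflate at least one of three prediction errors. An isospectral break inflates the error at time $\tau_q+1$.

### 3.2 Estimating the scores

Let $b=\lfloor\Delta/12\rfloor$, and form the blocks $\mathbb I_j=((j-1)b,jb]$ for $1\le j\le J=\lfloor N/b\rfloor$. From block $j$, take the $w=\lfloor b/(2\ell)\rfloor$ training windows $V_{(j-1)b+2\ell i}$, $1\le i\le w$.

*Long segments* ($\Delta\ge pL^4$). Let $W$ be the sum of $VV^\top$ over the training windows, and set
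$$\hat\Pi_j=(w-P)W^{-1}-0\oplus(w-P+p)(W^\flat)^{-1},\qquad \zeta=C_1\big(\sqrt{p\log N}+\log N\big). \tag{3.1}$$

*Short segments* ($p\ge\Delta L^4$ and $D\ge10$). Here $W$ is singular. Form $\nu=\lfloor D/10\rfloor$ disjoint groups of $w'=\lfloor w/\nu\rfloor$ training windows. Let $\hat\Gamma_i$ be the average of $VV^\top$ over group $i$, and let $\hat M_i=I-\hat\Gamma_i/\Lambda$. With empty products equal to the identity, set
$$\hat\Pi_j=\frac1\Lambda\sum_{a=0}^{\nu}\big(\hat M_1\cdots\hat M_a-0\oplus\hat M_1^\flat\cdots\hat M_a^\flat\big),\qquad \zeta=C_1pe^{-c_1D}. \tag{3.2}$$

In either case the score is $T_j(n)=V_n^\top\hat\Pi_jV_n-p$. It is defined for $n\in\mathbb I_i$ with $i\ge2$ and $|i-j|\ge2$.

**Lemma 2.** Suppose Assumptions 1 and 2 hold and one of these two cases applies. For suitable $c_1,C_1$, with probability at least $1-1/N$,
$$|T_j(n)-\mu_q(n)|\le\zeta-1$$
for every $q$, every block $\mathbb I_j$ inside segment $q$, and every $n$ at which $T_j$ is defined.

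### 3.3 Estimating the change points

**Algorithm 1.**

1. Flag $j\in\{3,\dots,J-2\}$ if $T_{j-2}(n)\vee T_{j+2}(n)>\zeta$ for some $n\in\mathbb I_j$.
2. Split the flagged indices into clusters wherever two consecutive ones differ by more than 4. Let $\hat Q$ be the number of clusters.
3. For each cluster, let $j$ be its first index, let $\mathbb J=\mathbb I_{j-2}\cup\dots\cup\mathbb I_{j+3}$, and let $n_0=\min\mathbb J$. Output
$$\hat\tau=\begin{cases}\max\{n\in\mathbb J:T_{j+5}(n)>\zeta\}&\text{if }T_{j+5}(n_0)>3\zeta,\\ \min\{n\in\mathbb J:T_{j-4}(n)>\zeta\}-1&\text{otherwise.}\end{cases}$$

If the output is undefined, choose it arbitrarily. The algorithm takes $\Delta,c_0,r$ as inputs and runs in time polynomial in $N$ and $p$.

## 4 Theoretical properties

We begin with the guarantee for Algorithm 1.

**Theorem 1.** Suppose Assumptions 1 and 2 hold and one of the two cases of Section 3.2 applies. If $S_q>12\Lambda^2\zeta$ for every $q\le Q$, then with probability at least $1-1/N$,
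$$\hat Q=Q,\qquad 0\le\hat\tau_q-\tau_q\le\ell\quad\text{for all }q,$$
and $\hat\tau_q=\tau_q$ for every isospectral break.

In the example of Section 2, with long segments and $p\ge\log N$, reversing $C\theta^{-2}\sqrt{p\log N}$ series is thus enough for exact recovery.

The localization bound in Theorem 2 of Zhang and Chan (2023) contains the factor $L(\Delta/L)^{1/3}$ on the original time scale, whereas ours is $O(L)$. The two signal conditions are not nested. Theirs allows small sparse spectral changes. Ours requires a large total size but allows the spectral change to vanish.

The next result limits every method, regardless of its computational cost.

**Theorem 2.** Let $\Delta\le N/3$. Every estimator satisfies $\sup_{\mathcal P(S)}\mathbb P(\hat Q\ne Q)\ge1/3$ in each of the following cases:

(i) $S\le c\min\{p,\sqrt{p\log N}\}$;

(ii) $p\ge\Delta L^4$ and $S\le pe^{-CD}$.

In both cases the models are VMA(1) and the undetectable break is isospectral. Part (i) holds even if the spectrum is known. Part (ii) holds even if the only possible location of that break is known.

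Combining the two theorems gives the critical size.

**Theorem 3.** Let $\Delta\le N/3$.

(i) If $\Delta\ge pL^4$, then $S^*\asymp\min\{p,\sqrt{p\log N}\}$.

(ii) If $\Delta\le p/L^4$, then
$$p\exp\Big\{-\frac{C\log p}{\log(p/\Delta)}\Big\}\le S^*\le Cp\exp\Big\{-\frac{c\log p}{\log(p/\Delta)}\Big\}.$$

Throughout case (ii) we have $D\le\log p/(4\log L)$, so $S^*\ge p^{1-C/\log L}$. Suppose $N$ is at most a fixed power of $p$. Reducing the spacing from $pL^4$ to $p/L^4$ then raises the critical size from $p^{1/2+o(1)}$ to $p^{1-o(1)}$. In particular, if $\Delta=\lfloor p^\gamma\rfloor\le N/3$ with $\gamma$ fixed, then as $p\to\infty$,
$$S^*\asymp\sqrt{p\log N}\quad(\gamma>1),\qquad S^*\asymp_\gamma p\quad(0<\gamma<1).$$

The jump is the cost of not knowing the spectrum. The true matrix $\Pi_q$ has rank $p$ and bounded norm, so its score fluctuates by only $O(\sqrt{p\log N}+\log N)$ in either regime.

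## 5 Discussion

Under Assumption 1, a lower bound on the spectral increment can be replaced by a lower bound on (2.2). Theorem 3 gives the order of the required size for long segments, and gives it up to constants in the exponent for short segments.

Our Assumption 1 implies the row decay condition of Zhang and Chan (2023), but we do not impose their condition on column maxima. The example of Section 2 and the models in Theorem 2(i) can be made to satisfy both. Their coefficient matrices vanish beyond lag one and have at most one nonzero entry per row. It therefore suffices to multiply them on the right by $p$ rows of a normalized Hadamard matrix, which leaves the law unchanged. We do not claim the column condition for the dense models in Theorem 2(ii).

The results concern abrupt switches of the filter. A piecewise autoregression that carries its state across each break is a different model. The range $p/L^4<\Delta<pL^4$ remains open, as do algebraic decay and non-Gaussian innovations.

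## Supplementary Material

### S1 Proof of Lemma 1

(a) Let $X^{(q)}$ be the stationary process that uses the filter $A_q$ at all times. Then $\sum_{m\ge0}B_q(m)X^{(q)}_{n-m}=U_qY_n$. Put $\mathbf B=(B_q(0),\dots,B_q(\ell))$. Call a random vector *negligible* if its covariance has norm $O(r^{2\ell})$.

For a window inside segment $q$, the difference $\mathbf BV_n-U_qY_n$ is negligible, and $Y_n$ is independent of $V_n^\flat$. Let $F$ be the matrix of the map $V\mapsto(\mathbf BV,V^\flat)$. It is invertible, $\|F\|\le C$, and in operator norm
$$F\Gamma_qF^\top=I\oplus\Gamma_q^\flat+O(r^\ell).$$
Since $\Gamma_q^{-1}=F^\top(F\Gamma_qF^\top)^{-1}F$, we obtain $\Pi_q=\mathbf B^\top\mathbf B+O(r^\ell)$. Hence, for every window,
$$\mu_q(n)=\mathbb E\|\mathbf BV_n\|^2-p+O(Pr^\ell).$$

If $V_n$ lies inside segment $q'$, then $\mathbf BV_n$ differs negligibly from $\sum_{m\ge0}B_q(m)X^{(q')}_{n-m}$. The mean squared norm of this sum is $e(q,q')+p$.

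If $n=\tau_q+1$, then $\mathbf BV_n$ differs negligibly from
$$U_qY_n+B_q(0)\big(X_n^{(q+1)}-X_n^{(q)}\big)=B_q(0)A_{q+1}(0)Y_n+\sum_{m\ge1}B_q(0)\{A_{q+1}(m)-A_q(m)\}Y_{n-m}.$$
Its mean squared norm is $e_q^*+p$. In both cases the total error is $O(Pr^\ell)$, which is at most 1.

(b) For positive definite $p\times p$ matrices $F,F'\preceq\Lambda I$,
$$\operatorname{tr}(F^{-1}F')+\operatorname{tr}(F'^{-1}F)-2p=\|F^{-1/2}(F'-F)F'^{-1/2}\|_F^2\ge\Lambda^{-2}\|F'-F\|_F^2. \tag{S1}$$
Thus $e(q,q+1)+e(q+1,q)$ is at least $\Lambda^{-2}$ times the first term of (2.2).

Next, apply Parseval's identity to $h_{q+1}^{-1}h_q$ and keep only the constant coefficient:
$$e(q+1,q)+p\ge\|B_{q+1}(0)H_q(0)\|_F^2=\operatorname{tr}(\Sigma_{q+1}^{-1}\Sigma_q).$$
Now use (S1) for $\Sigma_q,\Sigma_{q+1}$ and the bound $\|B_q(0)^{-1}\|\le c_0$. It follows that $e_q^*+e(q+1,q)$ is at least $c_0^{-2}\ge\Lambda^{-2}$ times the second term of (2.2). Adding the two bounds proves (b). ∎

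### S2 Proof of Lemma 2

We use three standard facts.

- **(F1)** If $V$ is centred Gaussian with covariance of norm at most $C$, and $M$ is fixed, then $|V^\top MV-\mathbb EV^\top MV|\le C(\|M\|_F\sqrt x+\|M\|x)$ with probability at least $1-2e^{-x}$ (Rudelson and Vershynin, 2013).
- **(F2)** With probability at least $1-2e^{-x}$, a $w\times P$ standard Gaussian matrix has norm at most $\sqrt w+\sqrt P+\sqrt{2x}$ and, if $w\ge P$, smallest singular value at least $\sqrt w-\sqrt P-\sqrt{2x}$ (Davidson and Szarek, 2001).
- **(F3)** If $W$ is $P\times P$ Wishart with $w\ge P$ degrees of freedom and scale $\Gamma$, then $u^\top\Gamma^{-1}u/u^\top W^{-1}u\sim\chi^2_{w-P+1}$ for each fixed $u\ne0$ (Muirhead, 1982, Theorem 3.2.12).

We take $x=10L$. The bounds are applied at most $C(Np)^2$ times for each of at most $N^2$ pairs $(j,n)$, so the total failure probability is $o(1/N)$. Fix such a pair, and write $\Gamma=\Gamma_q$ and $\Xi=\operatorname{Cov}(V_n)$.

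*Reduction to independent windows.* In the short-segment case, $\Delta=(p/\Delta)^{D-1}\ge L^{36}$. Hence $b\ge2\ell$ in both cases, and the training windows and $V_n$ are at distance at least $\ell$ from one another.

Assumption 1 gives $\|\operatorname{Cov}(X_s,X_t)\|\le Cr^{|s-t|}$ for all $s,t$. Therefore $\|\Xi\|\le C$. Also, the joint covariance of these windows is within $CN\sqrt p\,r^\ell$ of its block diagonal part in Frobenius norm.

Each diagonal block is at least $cI$. This needs checking only when $V_n$ straddles a break $\tau$, and it can straddle at most one. Split a unit vector as $u=(u_+,u_-)$, corresponding to times after $\tau$ and times up to $\tau$. Let $\sigma^2=\operatorname{Var}(u^\top V_n)$.

Given $(Y_t)_{t\le\tau}$, the centred later part of $V_n$ is the image of a standard Gaussian vector under a block triangular Toeplitz matrix. The inverse of that matrix is built from the coefficients $B(m)$ of the later segment, and has norm at most $\Lambda^{1/2}$. Thus $\sigma\ge\Lambda^{-1/2}\|u_+\|$. The triangle inequality also gives $\sigma\ge\Lambda^{-1/2}\|u_-\|-\Lambda^{1/2}\|u_+\|$. Together these imply $\sigma\ge c$.

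By the Gaussian Kullback–Leibler formula and Pinsker's inequality, making the windows independent changes their joint law by at most $N^{-10}$ in total variation. Summed over all pairs $(j,n)$, this is $o(1/N)$. We may therefore assume independence.

*Long segments.* Here $L\le2\log N$, $P\le CpL$ and $w\ge cpL^3$. Write $\Xi=\sum_{i\le P}u_iu_i^\top$. Apply (F3) to each $u_i$, and (F1) to the resulting chi-squared variable. This gives
$$\big|\operatorname{tr}[\{(w-P)W^{-1}-\Gamma^{-1}\}\Xi]\big|\le C\sqrt{L/w}\,\operatorname{tr}(\Gamma^{-1}\Xi)\le CP\sqrt{L/w}\le C\sqrt p.$$
The same bound holds for the $\flat$ part. So the mean of $T_j(n)$ given $W$ is within $C\sqrt p$ of $\mu_q(n)$.

By (F2), $W\succeq w\Gamma/2$, whence $\|\hat\Pi_j\|\le C$. Moreover,
$$\hat\Pi_j=(w-P)\{W^{-1}-0\oplus(W^\flat)^{-1}\}-p\{0\oplus(W^\flat)^{-1}\}.$$
The first term has bounded norm and, by block inversion, rank $p$. The second has Frobenius norm at most $Cp\sqrt P/w\le C\sqrt p$. Thus $\|\hat\Pi_j\|_F\le C\sqrt p$. Conditionally on $W$, (F1) bounds the fluctuation of $T_j(n)$ by $C(\sqrt{pL}+L)$. This proves the claim for (3.1).

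*Short segments.* Let $M=I-\Gamma/\Lambda$ and $M_0=0\oplus M^\flat$. Both lie between $0$ and $\beta I$, where $\beta=1-\Lambda^{-2}$. Let $\Pi^{(\nu)}$ be the matrix in (3.2) with every $\hat M_i$ replaced by $M$. The Neumann series gives
$$\Pi_q-\Pi^{(\nu)}=\Lambda^{-1}\sum_{a>\nu}(M^a-M_0^a).$$
The matrix $M-M_0$ has rank at most $2p$ and norm at most 1. By telescoping, $M^a-M_0^a$ has nuclear norm at most $2pa\beta^{a-1}$. Consequently
$$|\operatorname{tr}\{(\Pi_q-\Pi^{(\nu)})\Xi\}|\le Cpe^{-cD}. \tag{S2}$$

Put $\kappa=p/\Delta=p^{1/D}$, so that $L^4\le\kappa\le p^{0.1}$ and $\nu\le L$. Since $\|\Pi^{(\nu)}\|\le C$ and $P\ge L$, (F1) places $V_n^\top\Pi^{(\nu)}V_n$ within $C\sqrt{PL}\le Cp^{0.7}$ of its mean.

It remains to replace $M$ by the $\hat M_i$. We have $w'\ge c\Delta/L^2\ge L$ and $P/w'\le C\kappa L^3$. By (F1) and (F2),
$$\|V_n\|^2\le CP,\qquad\|\hat M_i\|\le C\kappa L^3\le\kappa^2 .$$
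Now use the identity
$$\hat M_1\cdots\hat M_a-M^a=\sum_{i\le a}\hat M_1\cdots\hat M_{i-1}(\hat M_i-M)M^{a-i}.$$
Each summand contributes $u^\top(\hat M_i-M)v$ to the score, where $u,v$ are independent of group $i$ and $\|u\|\|v\|\le CP\kappa^{2\nu-2}$. Conditionally on $u,v$, (F1) bounds this contribution by
$$C\|u\|\|v\|\sqrt{L/w'}\le C\sqrt p\,L\kappa^{2\nu-1}.$$
There are at most $2\nu^2$ such terms, counting the $\flat$ part. Since $\nu^2L\le\kappa$ and $2\nu\le D/5$, their sum is at most $C\sqrt p\,\kappa^{2\nu}\le Cp^{0.7}$.

Finally, $D\le\log p$ gives $p^{0.7}\le pe^{-0.3D}$. Together with (S2), this proves the claim for (3.2). ∎

### S3 Proof of Theorem 1

Work on the event of Lemma 2. Each score used below is then within $\zeta$ of the corresponding value in Lemma 1(a). Note that $e(q,q)=0$.

Let $j_q$ be the index of the block containing $\tau_q+1$. Assumption 2 gives $j_1\ge13$, $j_{q+1}-j_q\ge12$ and $j_Q\le J-11$.

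*Counting.* If $|j-j_q|>2$ for all $q$, then blocks $j-2,\dots,j+2$ lie in one segment, and $j$ is not flagged. By Lemma 1(b),
$$e(q,q+1)+e_q^*+2e(q+1,q)>12\zeta, \tag{S3}$$
so at least one of the three quantities exceeds $3\zeta$.

- If $e(q+1,q)>3\zeta$, then $j_q-1$ is flagged, through $T_{j_q+1}$.
- If $e_q^*>3\zeta$, then $j_q$ is flagged, through $T_{j_q-2}(\tau_q+1)$.
- If $e(q,q+1)>3\zeta$, then $j_q+1$ is flagged, through $T_{j_q-1}((j_q+1)b)$.

Flags belonging to one break differ by at most 4, and flags belonging to different breaks differ by at least 8. Hence $\hat Q=Q$.

*Locating.* The first index $j$ of the $q$-th cluster lies in $[j_q-2,j_q+1]$. So $\mathbb J$ contains blocks $j_q-1$, $j_q$ and $j_q+1$. Block $j-4$ lies in segment $q$, and block $j+5$ lies in segment $q+1$. For $n\in\mathbb J$, the window $V_n$ lies in segment $q$ if $n\le\tau_q$, and in segment $q+1$ if $n>\tau_q+\ell$.

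Suppose $T_{j+5}(n_0)>3\zeta$. Then $e(q+1,q)>2\zeta$. Thus $T_{j+5}(\tau_q)>\zeta$, while $T_{j+5}(n)\le\zeta$ for $n>\tau_q+\ell$. This gives $\tau_q\le\hat\tau_q\le\tau_q+\ell$.

Otherwise $e(q+1,q)\le4\zeta$, and (S3) gives $e_q^*\vee e(q,q+1)>2\zeta$. Then $T_{j-4}$ exceeds $\zeta$ at $\tau_q+1$ or at $\tau_q+\ell+1$, and at no $n\le\tau_q$. The same bounds on $\hat\tau_q$ follow.

For an isospectral break, $e(q,q+1)=e(q+1,q)=0$. The second branch applies and $e_q^*>12\zeta$, so $\hat\tau_q=\tau_q$. ∎

### S4 The construction and the proof of Theorem 2(i)

Fix $\theta=\min\{1/10,\,1-1/c_0,\,r/2\}$. A *chain of length $d$* is the $(d+1)$-dimensional process
$$x_{0,n}=y_{0,n}+\sum_{a=1}^d\theta^ay_{a,n-1},\qquad x_{1,n}=y_{1,n},\qquad x_{a,n}=y_{a,n}-\theta y_{a-1,n}\quad(2\le a\le d),$$
driven by independent standard Gaussian variables $y_{a,n}$.

Its filter has only the coefficients $H(0)$ and $H(1)$, and $\{H(0)^{-1}H(1)\}^2=0$. The inverse filter therefore also stops at lag one. The lag-zero coefficients of both filters have norm at most $(1-\theta)^{-1}\le c_0$. The lag-one coefficients have norm at most $2\theta\le r$. So Assumption 1 holds. It continues to hold when we stack independent chains, append white noise coordinates, or multiply the observations by an orthogonal matrix.

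To *flip* the chain at $\tau$, negate the coefficients of $y_d$ in the filter for all $n>\tau$. This is an isospectral break of size $4\theta^{2d}$.

Consider the vectors $z_n=(x_{0,n+1},x_{1,n},\dots,x_{d,n})^\top$. They are independent over $n$, with or without the flip. Without the flip, their common covariance $K$ is tridiagonal, because
$$\operatorname{Cov}(x_{0,n+1},x_{a,n})=\theta^a-\theta\cdot\theta^{a-1}=0\qquad(2\le a\le d).$$
Bounding row sums gives $\|K-I\|\le3\theta$. The flip changes only the covariance of $z_\tau$, by adding
$$\epsilon=-2\theta^d$$
to its $(0,d)$ and $(d,0)$ entries. For $d\ge2$ it thus closes the path $0,1,\dots,d$ into a cycle. We also have $\|K-I\|+|\epsilon|\le1/2$.

*Proof of Theorem 2(i).* Take $s=\lfloor p/2\rfloor$ independent chains of length 1, and one white noise coordinate if $p$ is odd. Under the null there is no break. Under the alternative, draw $\tau$ uniformly from the $N'\ge N/3$ integers in $[\Delta,N-\Delta]$, and flip each chain at $\tau$ independently with probability $\alpha$. The spectrum is the same in all these models.

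Let $\lambda$ be the likelihood ratio of a flipped $z_\tau$ against an unflipped one. Both covariances are within $0.11$ of $I$, so the null variance $v$ of $\lambda$ is a finite positive constant. Reveal the vectors $z_{i,0},\dots,z_{i,N}$ of every chain $i$, which can only help. The likelihood ratio of the mixture is then
$$\frac1{N'}\sum_\tau\prod_{i\le s}\{1-\alpha+\alpha\lambda(z_{i,\tau})\}.$$
The summands are independent under the null, so its variance is at most $(1+\alpha^2v)^s/N'$. With $\alpha=\min\{1,\sqrt{\log N/(2vs)}\}$, this is at most $3N^{-1/2}$. The two hypotheses are therefore at total variation distance $o(1)$.

Either $\alpha=1$ or $\alpha s\ge\log N/(2v)$. In both cases, with prior probability $1-o(1)$, at least $\alpha s/2$ chains are flipped. The break then has size at least $2\theta^2\alpha s\ge c\min\{p,\sqrt{p\log N}\}$. Hence every estimator has worst-case error probability at least $1/2-o(1)$. ∎

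### S5 A comparison of Gram matrices

**Lemma 3.** Let $k=2(d+1)$. Let $Z,Z'$ be centred Gaussian $k\times t$ matrices whose covariances, as vectors in $\mathbb R^{kt}$, are within $1/2$ of the identity in operator norm. Suppose the entries of $Z^\top Z$ and $Z'^\top Z'$ have the same joint moments up to order $d$. Let $G$ be an independent $p_0\times t$ standard Gaussian matrix with $p_0\ge2k^3t$. Then
$$\mathrm{TV}\big(Z^\top Z+G^\top G,\ Z'^\top Z'+G^\top G\big)\le2\,(k^3t/p_0)^{(d+1)/2}.$$

*Proof.* Stack $Z$ above $G$, and multiply on the left by an independent Haar orthogonal matrix $O$ of order $p_1=k+p_0$. Let $g$ be the density of the result relative to the standard Gaussian law. Define $g'$ from $Z'$ in the same way. The rotation preserves Gram matrices, so it suffices to bound $\frac12\|g-g'\|_2$, with the norm taken under the standard Gaussian law.

Write $g^{(j)}$ for the projection of $g$ onto the Hermite polynomials of degree $j$. The odd projections vanish.

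*Low degrees.* Average any polynomial of degree at most $2d$ over left rotations. By the first fundamental theorem for the orthogonal group (Weyl, 1939), the result is a polynomial of degree at most $d$ in the entries of the Gram matrix. Its expectation is thus the same under both laws. Hence $g^{(2j)}=g'^{(2j)}$ for $j\le d$.

*High degrees.* Let $g_E$ be the density of $N(0,I+E)$ relative to $N(0,I)$. For $\|E\|,\|E'\|\le1/2$, Gaussian integration gives
$$\langle g_E,g_{E'}\rangle=\det(I-EE')^{-1/2}.$$
The Ornstein–Uhlenbeck operator with correlation $\sqrt u$ maps $g_E$ to $g_{uE}$, so $g_{uE}=\sum_ju^jg_E^{(2j)}$ for $0\le u\le1$. Therefore $\langle g_E^{(2j)},g_{E'}^{(2j)}\rangle$ is the coefficient of $u^j$ in $\det(I-uEE')^{-1/2}$.

Let $I+E_0$ be the covariance of $Z$, and let $I+E_O$ be that of the rotated stack given $O$. Then $g=\mathbb E\,g_{E_O}$. For an independent copy $O'$ of $O$, the nonzero eigenvalues of $E_OE_{O'}$ are those of
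$$E_0(M\otimes I_t)E_0(M^\top\otimes I_t),$$
where $M$ is the upper left $k\times k$ corner of the Haar matrix $O^\top O'$. There are at most $kt$ of them, and each has modulus at most $x/4$, where $x=\|M\|^2\le1$. With $a=kt/2$, comparing power series coefficients gives
$$\|g^{(2j)}\|_2^2\le\mathbb E\Big[\frac{(a)_j}{j!}(x/4)^j\Big].$$
Taylor's theorem for $(1-y)^{-a}$, together with $(a)_j/j!\le a^j$, yields
$$\sum_{j>d}\frac{(a)_j}{j!}(x/4)^j\le a^{d+1}(x/4)^{d+1}(1-x/4)^{-a-d-1}\le(ax)^{d+1}e^{ax}.$$

Now $x\le\|M\|_F^2$, which is a sum of $k$ variables with law $\mathrm{Beta}(k/2,p_0/2)$. Each has $j$-th moment $(k/2)_j/(p_1/2)_j$. Minkowski's inequality gives $\mathbb E(ax)^j\le\eta^j(k/2)_j$, where $\eta=k^2t/p_0$. Since $k/2=d+1$ and $k\eta\le1/2$,
$$\sum_{j>d}\|g^{(2j)}\|_2^2\le\sum_{i\ge0}\frac{\eta^{d+1+i}(k/2)_{d+1+i}}{i!}=\eta^{d+1}(k/2)_{d+1}(1-\eta)^{-k}\le2(k\eta)^{d+1}.$$
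The same bound holds for $g'$. Thus $\frac12\|g-g'\|_2\le\sqrt2\,(k\eta)^{(d+1)/2}$. ∎

### S6 Proof of Theorem 2(ii)

Here $1\le D\le L/(4\log L)$ and $p\ge L^4$. Set
$$d=\lceil12D\rceil,\qquad s=2\Big\lfloor\frac p{4(d+1)}\Big\rfloor,\qquad t=2\Delta,\qquad\tau=\Delta .$$
On times $1,\dots,t$, take $s$ independent chains of length $d$, together with $p_0=p-s(d+1)\ge p/2$ white noise coordinates. Flipping all the chains at $\tau$ gives an isospectral break of size
$$4\theta^{2d}s\ge\frac{p\,\theta^{2d}}{d+1}\ge pe^{-CD}. \tag{S4}$$

Let $\mathbf x_{a,n}\in\mathbb R^s$ collect coordinate $a$ of all the chains at time $n$. Let $R$ be an $s\times s$ matrix that is orthogonal or zero. Define $\mathbb P_R$ to be the Gaussian law of the $p\times t$ data matrix $X$ with the unflipped covariances, except that
$$\operatorname{Cov}(\mathbf x_{0,\tau+1},\mathbf x_{d,\tau})=\epsilon R .$$
By Section S4, its covariance is within $1/2$ of the identity. The law $\mathbb P_0$ has no break, and $\mathbb P_I$ is the flipped model. The remaining $\mathbb P_R$ serve only for comparison.

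Let $\bar{\mathbb P}_R$ be the law of $OX$, where $O$ is an independent Haar orthogonal matrix of order $p$. We show that $\bar{\mathbb P}_0$ and $\bar{\mathbb P}_I$ are close.

*Step 1: a randomly twisted edge is undetectable.* Put $\rho=2\epsilon$. Let $u,v$ be jointly Gaussian standard vectors in $\mathbb R^s$ with $\operatorname{Cov}(v,u)=\rho R$. Since $K\succeq I/2$, we can generate $\mathbb P_R$ from an independent Gaussian matrix whose law does not depend on $R$. To do so, add $u/\sqrt2$ in position $\mathbf x_{d,\tau}$ and $v/\sqrt2$ in position $\mathbf x_{0,\tau+1}$. By data processing, it suffices to compare the laws of $(u,v)$.

For orthogonal $R$, Mehler's formula (Janson, 1997) gives the density of $(u,v)$ relative to the independent case as
$$\sum_{j\ge0}\rho^j\sum_{\psi\in\mathcal H_j}\psi(Ru)\psi(v),$$
where $\mathcal H_j$ is any orthonormal basis of the Hermite space of degree $j$. Averaging over Haar $R$ projects each $\psi$ onto the radial functions. The radial part of the Hermite space of degree $j$ has dimension one for even $j$ and zero for odd $j$. The chi-squared divergence of the averaged law from independence is therefore $\sum_{j\ge1}\rho^{4j}$. Hence
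$$\mathrm{TV}(\mathbb P_0,\mathbb E_R\mathbb P_R)\le\rho^2=16\theta^{2d}\le0.01. \tag{S5}$$

*Step 2: after rotation, the twist is undetectable.* Fix an orthogonal $R$. The conditional law of $OX$ given $X$ depends only on $X^\top X$, so it suffices to compare Gram matrices.

As $s$ is even, the real normal form gives $R=F(R_1\oplus\dots\oplus R_{s/2})F^\top$, with $F$ orthogonal and each $R_i$ orthogonal of order 2. Apply $F^\top$ to every $\mathbf x_{a,n}$. This preserves $X^\top X$ and shows that
$$X^\top X\overset{\text{law}}=\sum_{i\le s/2}Z(R_i)^\top Z(R_i)+G^\top G,$$
with independent summands. Here $G$ is the white noise part, and $Z(R_i)$ is the $k\times t$ matrix of two chains twisted by $R_i$, with $k=2(d+1)$. Under $\mathbb P_I$ the same representation holds with every $R_i=I_2$.

We claim that the joint moments of $Z(R_i)^\top Z(R_i)$ up to order $d$ do not depend on $R_i$. Let $\mathcal C$ be the covariance of $Z=Z(R_i)$. Its block indexed by $a,a'\in\{0,\dots,d\}$ has the form $R_{aa'}\otimes C_{aa'}$, where
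$$R_{0d}=R_i,\qquad R_{d0}=R_i^{-1},\qquad R_{aa'}=I_2\ \text{ otherwise}.$$
The $t\times t$ matrix $C_{aa'}$ does not depend on $R_i$. It vanishes unless $a,a'$ are equal or adjacent on the cycle $0,1,\dots,d,0$.

For a symmetric $t\times t$ matrix $T$, the $j$-th cumulant of $\operatorname{tr}(TZ^\top Z)$ is
$$2^{j-1}(j-1)!\,\operatorname{tr}\big[\{\mathcal C(I_k\otimes T)\}^j\big].$$
Expand this trace over closed walks of $j$ steps on the cycle, allowing steps that stay in place. If $j\le d$, no such walk can wind around a cycle of length $d+1$. It therefore crosses the edge $\{0,d\}$ equally often in each direction, and its factors $R_{aa'}$ multiply to $I_2$. So the first $d$ cumulants do not depend on $R_i$. Since $T$ is arbitrary, the claim follows.

Now replace the $R_i$ by $I_2$ one at a time, as in Lindeberg's method. Adding the other, independent summands cannot increase total variation, so Lemma 3 bounds each replacement. For $N\ge N_0$ we have $32(d+1)^3\le L^3\le(p/\Delta)^{3/4}$, and thus
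$$\frac{k^3t}{p_0}\le\frac{32(d+1)^3\Delta}p\le(p/\Delta)^{-1/4}=p^{-1/(4D)}\le\frac12 .$$
Each replacement costs at most $2p^{-(d+1)/(8D)}\le2p^{-3/2}$, and there are at most $p/2$ of them. Therefore
$$\sup_{R\text{ orthogonal}}\mathrm{TV}(\bar{\mathbb P}_R,\bar{\mathbb P}_I)\le p^{-1/2}. \tag{S6}$$

*Step 3: conclusion.* By (S5), (S6) and convexity,
$$\mathrm{TV}(\bar{\mathbb P}_0,\bar{\mathbb P}_I)\le0.01+p^{-1/2}\le1/3 .$$

Under both hypotheses, continue the series after time $2\Delta$ with white noise driven by $p$ fresh innovation coordinates. This last segment has length at least $\Delta$. It is independent of the earlier data, so the total variation distance is unchanged. The break at $2\Delta$ has size at least $s\theta^2\ge4\theta^{2d}s$.

By (S4), both hypotheses are now mixtures of models in $\mathcal P(S)$. The first has $Q=1$. The second has $Q=2$, with its extra break at the fixed time $\Delta$. Every estimator therefore errs with probability at least $(1-1/3)/2=1/3$ on some model. ∎

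### S7 Proof of Theorem 3

The lower bounds are those of Theorem 2. Theorem 1 gives $S^*\le12\Lambda^2\zeta$ whenever it applies, and $S^*\le Cp$ always. In case (i), use the first bound if $p\ge\log N$ and the second otherwise. In case (ii), use the first bound if $D\ge10$ and the second otherwise. ∎

## References

Casini, A. and Perron, P. (2021). Change-point analysis of time series with evolutionary spectra. arXiv:2106.02031.

Cho, H., Maeng, H., Eckley, I. A. and Fearnhead, P. (2024). High-dimensional time series segmentation via factor-adjusted vector autoregressive modelling. *J. Amer. Statist. Assoc.* 119, 2038–2050.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. 1, 317–366.

Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

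Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.

Kunisky, D., Wein, A. S. and Bandeira, A. S. (2019). Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636.

Liu, H., Gao, C. and Samworth, R. J. (2021). Minimax rates in sparse, high-dimensional change point detection. *Ann. Statist.* 49, 1081–1112.

Makeig, S. et al. (2002). Dynamic brain sources of visual evoked responses. *Science* 295, 690–694.

Mehra, R. K. and Peschon, J. (1971). An innovations approach to fault detection and diagnosis in dynamic systems. *Automatica* 7, 637–640.

Moen, P. A. J. (2024). Minimax rates in variance and covariance changepoint testing. arXiv:2405.07757.

Muirhead, R. J. (1982). *Aspects of Multivariate Statistical Theory*. Wiley.

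Preuss, P., Puchstein, R. and Dette, H. (2015). Detection of multiple structural breaks in multivariate time series. *J. Amer. Statist. Assoc.* 110, 654–668.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* 18, no. 82.

Wang, D., Yu, Y. and Rinaldo, A. (2021). Optimal covariance change point localization in high dimensions. *Bernoulli* 27, 554–575.

Wang, D., Yu, Y., Rinaldo, A. and Willett, R. (2019). Localizing changes in high-dimensional vector autoregressive processes. arXiv:1909.06359.

Weyl, H. (1939). *The Classical Groups*. Princeton University Press.

Willsky, A. S. and Jones, H. L. (1976). A generalized likelihood ratio approach to the detection and estimation of jumps in linear systems. *IEEE Trans. Automat. Control* 21, 108–112.

Zhang, X. and Chan, K.-S. (2023). Spectral change point estimation for high dimensional time series by sparse tensor decomposition. arXiv:2305.10656.
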